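\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\def\R{\mathbb{R}}
\def\cQ{\mathcal{Q}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\toi{\to\infty}
\def\eps{\epsilon}

\title{On the largest likelihood ratio for self-normalized large deviations
and the minimum sample size for multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many samples are tested for a small shift $u$ and each has its own unknown scale, the attainable false discovery rate is governed by likelihood ratios of rare scale invariant events. We find the largest such ratio. For samples of size $n$ and events of probability above $e^{-n\rho}$, its logarithm is asymptotically $nu\Lambda(\rho)+nu^2I/2$, where $I$ is the efficient Fisher information and $\Lambda$ solves an entropy problem with one constraint for every scale. This gives the minimum sample size per test over all multiple testing procedures, with the exact constant, whatever the growth of the number of tests and the sparsity of the signals. The minimum is attained without knowledge of the noise density. For an unlimited number of tests, we characterize the densities for which the $t$ test attains it. They include the logistic and all Student densities, the Cauchy among them.
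\end{abstract}

\section{Introduction}

\subsection{Background}
Let $X_1,X_2,\ldots$ be iid with distribution $F$ and density $f$. For $u\ge0$, denote by $P_u$ the law of $(X_1+u,\ldots,X_n+u)$. Call a Borel set $A\subset\R^n$ a \emph{cone} if $sA=A$ for all $s>0$. Cones are the events that can be expressed through self-normalized statistics. The best known one is the tail event $\{\bar X\ge aV\}$ of the $t$ statistic, with $\bar X$ and $V$ the sample mean and standard deviation. We ask how large
\[
P_u(A)/P_0(A)
\]
can be when $u$ is small and $A$ is any cone that is not too improbable.

The question comes from the following model of multiple testing \cite{chi07b}. There are $m$ null hypotheses. For the $i$th one, a sample $Y_i=(Y_{i1},\ldots,Y_{in})$ is observed, with
\begin{equation}\label{eq:model}
Y_{ij}=(X_{ij}+u\theta_i)/s_i .
\end{equation}
The $X_{ij}$ are iid with density $f$, and the scales $s_i>0$ are unknown. The $\theta_i$ are iid Bernoulli($p$) and independent of the $X_{ij}$, and the $i$th null is true if $\theta_i=0$. The false discovery rate (FDR) of a procedure is the expected fraction of true nulls among the rejected ones \cite{bh}. The positive FDR (pFDR) is the same expectation given that some null is rejected \cite{storey}. By Bayes' rule, a sample with log-likelihood ratio $x$ belongs to a true null with probability
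\[
G(x)=\frac{1-p}{1-p+pe^{x}} .
\]
Hence pFDR $\le\alpha$ requires samples whose log-likelihood ratio reaches
\[
q=\log[(1/p-1)(1/\alpha-1)];
\]
see \cite{chitan}. Since the scales are unknown, this is impossible for small $u$ unless $n$ is large.

Chi \cite{chi07b} found how large $n$ must be for one procedure. Under smoothness conditions on $f$, with $p$ fixed and $m$ unlimited, he showed that the rule $\bar X\ge a_nV$, with $a_n\toi$ and $a_n^4=o(n/\log n)$, needs
\begin{equation}\label{eq:chi}
n\sim z_0q/u\qquad\text{as } u\to0+,
\end{equation}
where $z_0$ is the unique maximizer of $zf(z)$. This leaves open whether \eqref{eq:chi} is a limitation of the data or only of the $t$ statistic. It also leaves open how many nulls must be tested before the rare events behind it occur.

The question of what can be attained with partial knowledge of the distributions was raised in \cite{chi07a}, which treats normal data and Studentized statistics based on split samples. The trade-off between $m$ and $n$ was studied in \cite{chi08} for completely known distributions and $n\gg1/u$, and the case $n\asymp1/u$ was left open there. The theory of self-normalized large deviations \cite{shao,jsz,borovkov} gives the tails of a prescribed statistic. Sharp boundaries over all procedures are known for sparse sequence models with a known noise distribution \cite{dj,acr}. For fixed $u$, our question is one about strong converse exponents with a composite null. In finite dimensional models, the members of such a null are known to act jointly, through their geometric means \cite{msw,bv}. Exponential rates do not suffice here, because for fixed $p$ one has to find a ratio of order one between two exponentially small probabilities.

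\subsection{Main results}
Let $f>0$, and put
\[
h=\log f,\qquad \psi=-h',\qquad \chi(x)=x\psi(x)-1 .
\]
Thus $\psi$ and $\chi$ are the scores for shift and for scale. We assume throughout that
\begin{itemize}
\item[1)] $h$ is twice continuously differentiable, and $h''$ grows at most polynomially;
\item[2)] there are $\gamma\in(0,1]$ and $C>0$ such that $1+\gamma\le x\psi(x)\le C|h(x)|$ for all large $|x|$.
\end{itemize}
Neither symmetry nor a finite mean is required. Normal, Student and logistic densities and finite normal mixtures satisfy both conditions.

Write $Q[g]=\int g\,dQ$. Let $D(Q\|P)$ be the relative entropy, and $D(Q)=D(Q\|F)$. The log-likelihood ratio for a change of scale by $e^t$ is
\[
\ell_t(x)=t+h(e^tx)-h(x).
\]
Let $\cQ$ be the set of probability measures $Q$ on $\R$ with $Q[|h|]<\infty$ and
\begin{equation}\label{eq:Q}
Q[\ell_t]\le0\quad\text{for all }t\in\R .
\end{equation}
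In words, $1$ is a global maximum likelihood value of the scale under $Q$. Define
\begin{gather}
\Lambda(\rho)=\sup\{Q[\psi]:\ Q\in\cQ,\ D(Q)\le\rho\},\qquad 0\le\rho\le\infty, \label{eq:Lambda}\\
I=\min_{b\in\R}F[(\psi-b\chi)^2],\qquad
\Delta=\Delta_n(u,\rho)=nu\Lambda(\rho)+nu^2I/2 . \notag
\end{gather}
We shall see that $\Lambda(\rho)\sim\sqrt{2I\rho}$ as $\rho\to0$ and that $\Lambda(\infty)<\infty$. For the standard normal density, $\Lambda(\rho)=\sqrt{1-e^{-2\rho}}$. In what follows $u$, $\rho$, $m$, $p$ and $N$ may all vary with $n$.

\begin{theorem}\label{thm:lr}
Let $n\toi$, $u\to0+$ and $n\rho\toi$, where $0<\rho\le\infty$. Then
\[
\log\sup\Big\{\frac{P_u(A)}{P_0(A)}:\ A\text{ is a cone},\ P_u(A)>e^{-n\rho}\Big\}=(1+o(1))\Delta+o(1).
\]
\end{theorem}

By a \emph{procedure} we mean any rule, possibly randomized, that chooses the rejected nulls from the whole array $(Y_{ij})$. It need not be scale invariant or treat the samples separately. If it always rejects at least $N\ge1$ nulls, its FDR and pFDR coincide.

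\begin{theorem}\label{thm:fdr}
In the model \eqref{eq:model}, let $n\toi$, $u\to0+$ and $mp/N\toi$. Put $\rho=n^{-1}\log(mp/N)$, and suppose $\rho$ has a limit in $[0,\infty]$.
\begin{itemize}
\item[(a)] Let the $\log s_i$ be iid and independent of the other variables, with a fixed density whose logarithm is Lipschitz. For every $\eps>0$, any procedure that always rejects at least $N$ nulls has
\[
\mathrm{FDR}\ge G((1+\eps)\Delta)-o(1),
\]
even if it uses $f$, $u$, $p$ and the distribution of the scales.
\item[(b)] A scale invariant statistic $W$ can be built from $Y_1$, by a rule that does not depend on $f$, with the following property. The procedure that rejects the $N$ nulls with the largest $W(Y_i)$, $2\le i\le m$, has for every $\eps\in(0,1)$
\[
\mathrm{FDR}\le G((1-\eps)\Delta)+o(1),
\]
uniformly in $s_1,\ldots,s_m$.
\end{itemize}
\end{theorem}

Let $\alpha_*(n)$ be the infimum of $\sup_{s_1,\ldots,s_m}\mathrm{FDR}$ over the procedures that always reject at least $N$ nulls. For fixed $p$, the theorem gives $\alpha_*(n)=G(\Delta)+o(1)$. In general it determines the minimum sample size $k_*=\min\{n:\alpha_*(n)\le\alpha\}$.

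\begin{cor}\label{cor:size}
Fix $\alpha\in(0,1)$ and let $u\to0+$.
\begin{itemize}
\item[(a)] Let $m,p,N$ depend on $u$ in any way such that $L:=\log(mp/N)\toi$ and $\limsup p<1-\alpha$. Then $k_*\sim\nu$, where $\nu$ is the unique positive root of
\begin{equation}\label{eq:root}
\nu u\,\Lambda(L/\nu)+\nu u^2I/2=q .
\end{equation}
\item[(b)] Fix $p<1-\alpha$. Let $k_\infty$ be the least $n$ such that, for some $m$, some procedure makes a rejection with positive probability and has $\mathrm{pFDR}\le\alpha$ for all scales. Then $k_\infty\sim q/(u\Lambda(\infty))$.
\end{itemize}
\end{cor}

For fixed $p$, equation \eqref{eq:root} has three regimes. If $uL\to0$, then $k_*\sim q^2/(2Iu^2L)$, which agrees with the result of \cite{chi08} for known distributions. If $uL\toi$, then $k_*\sim k_\infty$, so that testing more nulls no longer helps. If $uL\asymp1$, the answer depends on the whole curve $\Lambda$. For sparse signals, with $p=m^{-\vartheta}$, $0<\vartheta<1$ and $N=1$, one gets $k_*\sim2(1-\sqrt{1-\vartheta})^2\log m/(Iu^2)$. This is the boundary familiar from the normal sequence model \cite{dj}.

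We can now decide when \eqref{eq:chi} is best possible.

\begin{cor}\label{cor:t}
Suppose $zf(z)$ has a unique maximizer $z_0$. Then $\Lambda(\infty)\ge1/z_0$. Equality holds, that is, $k_\infty\sim z_0q/u$, if and only if there is $\beta\in\R$ such that
\begin{equation}\label{eq:tangent}
\psi(x)-\beta\chi(x)\le1/z_0\quad\text{for all }x\in\R .
\end{equation}
\end{cor}

Condition \eqref{eq:tangent} holds if $f$ is symmetric and $1/\psi$ is positive and convex on $(0,\infty)$. This covers the normal, the logistic and all Student densities. Thus for Cauchy noise, which has no mean, no procedure needs asymptotically fewer observations per null than the $t$ test. On the other hand, the loss factor $z_0\Lambda(\infty)$ is unbounded over mixtures of two centered normal densities. Unlike in classical efficiency theory, distant values of the nuisance parameter matter: in general \eqref{eq:Q} cannot be replaced by the score equation $Q[\chi]=0$. These claims are verified in the Appendix.

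For symmetric noise, the list produced in Theorem \ref{thm:fdr}(b) can be certified from the data. Let $\varepsilon Y_i$ be $Y_i$ with its coordinates multiplied by independent random signs, and put
\[
\Pi(c)=\sum_{i=2}^mP\big(W(\varepsilon Y_i)\ge c\mid Y_1,\ldots,Y_m\big).
\]
Here and in Theorem \ref{thm:fdr}, ties are broken by attaching an independent uniform variable to each value of $W$ and ordering the pairs lexicographically.

\begin{theorem}\label{thm:cert}
Let $W_{(N)}$ be the $N$th largest of $W(Y_2),\ldots,W(Y_m)$. Reject the $N$ nulls of Theorem \ref{thm:fdr}(b) if $\Pi(W_{(N)})\le\alpha N$, and none otherwise.
\begin{itemize}
\item[(a)] For all $n$ and $m$, this procedure has $\mathrm{FDR}\le\alpha$ whenever the samples are independent and $\varepsilon Y_i$ has the law of $Y_i$ for each true null.
\item[(b)] In the setting of Theorem \ref{thm:fdr}, let $f$ be symmetric and $N\toi$. If $\liminf\,[1-p+pe^{(1-\eps)\Delta}]>1/\alpha$ for some $\eps\in(0,1)$, then it makes $N$ rejections with probability tending to $1$.
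\end{itemize}
\end{theorem}

The sample size needed in (b) is the minimum one for level $(1-p)\alpha$. The factor $1-p$ is the same as for the procedure of \cite{bh}, and it has no first order effect if $p\to0$. Pooling randomized statistics across nulls goes back to \cite{sam}, and part (a) is an elementary instance of the validity arguments in \cite{bs,ir}. The new part is (b).

The statistic $W$ is a device for proving attainability. Its tuning constants depend on $n$, $u$ and $\rho$, and grow too slowly for practical use. Densities with zeros or jumps and dependent samples are not treated.

Section 2 derives the main results from one lemma and two propositions. These are proved in Sections 3--5.

\section{Proof of main results}

The following heuristic explains \eqref{eq:Lambda}. Suppose a cone contains the samples whose empirical distribution is near $Q$. Then it also contains these samples rescaled by $e^t$, and they have probability about $\exp\{-n(D(Q)-Q[\ell_t])\}$. So the most likely way for a cone to occur must satisfy \eqref{eq:Q}. A small shift then multiplies its probability by about $e^{nuQ[\psi]}$. For a point mass at $z>0$, \eqref{eq:Q} says that $z$ maximizes $zf(z)$, which is the localization found in \cite{chi07b}.

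\begin{lemma}\label{lem:Lambda}
We have $0<I<\infty$. The function $\Lambda$ is finite, nondecreasing and continuous on $[0,\infty]$ and concave on $[0,\infty)$. Moreover, $\Lambda(\rho)\sim\sqrt{2I\rho}$ as $\rho\to0$.
\end{lemma}

The upper bound is needed for approximately invariant tests as well as for cones.

\begin{prop}\label{prop:upper}
Let $n,u,\rho$ be as in Theorem \ref{thm:lr} and fix $\kappa\ge0$. Let $g=g_n:\R^n\to[0,1]$ be Borel functions such that $g(e^ty)\ge e^{-\kappa|t|}g(y)$ for all $t,y$, and $P_u[g]>e^{-n\rho}$. Then
\[
\log(P_u[g]/P_0[g])\le(1+o(1))\Delta .
\]
\end{prop}

By polar coordinates, the likelihood ratio of $P_u$ to $P_0$ on the $\sigma$-field of cones is
\begin{equation}\label{eq:L}
\cL(y)=\frac{\int e^{nt}\prod_jf(e^ty_j-u)\,dt}{\int e^{nt}\prod_jf(e^ty_j)\,dt}.
\end{equation}
Define $\tilde P$ and $\tilde\cL$ in the same way as $P_u$ and $\cL$, with $f(\cdot-u)$ replaced by $\tilde f=\frac12[f(\cdot-u)+f(\cdot+u)]$. If $f$ is symmetric, $\tilde P$ is the law of a shifted sample with randomized signs.

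\begin{prop}\label{prop:lower}
Let $n\toi$, $u\to0+$ and $n\rho\toi$, where $\rho<\infty$ and $\rho\to\rho_0\in[0,\infty]$. There is a rule, not depending on $f$, that assigns to the direction of $Y_1$ a scale invariant function $W$ on $\R^n$, such that the following holds for each $\eps\in(0,1)$. For $Y_1$ outside a set of probability $o(1)$, there is $c\in\R$ such that $A=\{W\ge c\}$ satisfies, uniformly in those $Y_1$,
\begin{gather}
e^{n\rho}P_u(A)\toi,\label{eq:i}\\
P_0(A_0)=o(e^{-n\rho-\Delta}),\quad\text{where }A_0=A\cap\{\cL<e^{(1-\eps)\Delta-\eps}\},\label{eq:ii}\\
\tilde P\big(A\cap\{\tilde\cL>e^{\eps\Delta+\eps}\}\big)=o(e^{-n\rho}).\label{eq:iii}
\end{gather}
\end{prop}

\subsection*{\sc Proof of Theorem \ref{thm:lr}}
The upper bound is Proposition \ref{prop:upper} with $\kappa=0$. For the lower bound, Lemma \ref{lem:Lambda} allows us to replace $\rho$ by $\min(\rho,n)$. By passing to subsequences, we may assume $\rho$ converges in $[0,\infty]$. The cone $A$ of Proposition \ref{prop:lower} satisfies $P_u(A)>e^{-n\rho}$ for large $n$, and
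\[
P_0(A)\le e^{-(1-\eps)\Delta+\eps}P_u(A)+P_0(A_0)\le(1+o(1))e^{-(1-\eps)\Delta+\eps}P_u(A).
\]
Since $\eps$ is arbitrary, the theorem follows.\qed

\subsection*{\sc Proof of Theorem \ref{thm:fdr}}
(a) Let $\pi$ be the density of $\log s_i$ and $\kappa$ the Lipschitz constant of $\log\pi$. Let $\mu_k$ be the law of $Y_i$ given $\theta_i=k$. Put
\[
A=\{d\mu_1/d\mu_0>e^{(1+\eps)\Delta}\},\qquad g(y)=\int\mathbf 1_A(e^{-t}y)\pi(t)\,dt .
\]
Then $g(e^ty)\ge e^{-\kappa|t|}g(y)$, $\mu_1(A)=P_u[g]$ and $\mu_0(A)=P_0[g]$. Suppose $\mu_1(A)>e^{-(1+\eps/2)n\rho}$ along a subsequence. Proposition \ref{prop:upper} and the concavity of $\Lambda$ then give
\[
(1+\eps)\Delta\le(1+o(1))\Delta_n\big(u,(1+\eps/2)\rho\big)\le(1+\eps/2+o(1))\Delta,
\]
which is impossible. Since $mp=Ne^{n\rho}$, the expected number of false nulls with $Y_i\in A$ is therefore $mp\mu_1(A)=o(N)$. Given all the data, a null with $Y_i\notin A$ is false with probability at most $1-G((1+\eps)\Delta)$. As at least $N$ nulls are rejected, $1-\mathrm{FDR}\le o(1)+1-G((1+\eps)\Delta)$.

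(b) The procedure uses only the directions of the samples, so its FDR does not depend on the scales. Along a subsequence with $pe^\Delta\to0$, we have $G((1-\eps)\Delta)\to1$ and there is nothing to prove. So assume $pe^\Delta$ is bounded away from $0$.

Apply Proposition \ref{prop:lower} with some $\eta\in(0,\eps)$ in place of $\eps$, and condition on a value of $Y_1$ outside the exceptional set. The number of $i\ge2$ with $Y_i\in A$ is binomial, and by \eqref{eq:i} its mean divided by $N$ tends to infinity. Hence, with probability tending to $1$, all the rejected nulls have $Y_i\in A$. By \eqref{eq:ii}, the expected number of $i\ge2$ with $Y_i\in A_0$ is at most $m(1+pe^\Delta)P_0(A_0)=o(N)$. Given the directions, the $i$th null is true with probability $G(\log\cL(Y_i))$. Since $|G'|\le1$,
\[
\mathrm{FDR}\le G((1-\eta)\Delta-\eta)+o(1)\le G((1-\eps)\Delta)+\eta+o(1).
\]
Let $\eta\to0$.\qed

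\subsection*{\sc Proof of Corollary \ref{cor:size}}
(a) Denote the left side of \eqref{eq:root} by $\Delta(\nu)$. By Lemma \ref{lem:Lambda}, it increases continuously from $0$ to $\infty$, and $\Delta(\nu)\le C\nu u$. As $q$ is bounded away from $0$, the root exists, is unique and tends to infinity.

Fix $\eps>0$. The function $(1+\eps)\Lambda(\rho/(1+\eps))/\Lambda(\rho)$ is continuous on $(0,\infty)$. It exceeds $1$, because $\Lambda$ is concave and is not linear near $0$. Its limits at $0$ and $\infty$ are $\sqrt{1+\eps}$ and $1+\eps$. So it is at least $1+c$ for some $c\in(0,\eps]$, and
\[
\Delta((1+\eps)\nu)\ge(1+c)q,\qquad\Delta(\nu/(1+\eps))\le q/(1+c).
\]
Note that $G(q+x)=[1+(1/\alpha-1)e^x]^{-1}$. Applying Theorem \ref{thm:fdr} along subsequences, we get $\alpha_*(\lceil(1+\eps)\nu\rceil)<\alpha<\alpha_*(\lfloor\nu/(1+\eps)\rfloor)$ for small $u$. Since observations can be discarded, $\alpha_*(n)$ is nonincreasing in $n$. Thus $k_*\sim\nu$.

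(b) Part (a) with $N=1$ and $m=\lceil e^{1/u^2}\rceil$ gives the upper bound. For the lower bound, let $n=\lfloor(1-\eps)q/(u\Lambda(\infty))\rfloor$ and take random scales as in Theorem \ref{thm:fdr}(a). Argue as in the proof of that theorem, using Proposition \ref{prop:upper} with $\rho=\infty$. It shows that for small $u$ the set $\{d\mu_1/d\mu_0>e^{(1-\eps/2)q}\}$ has probability $0$. So, for any $m$, any procedure with $P(\text{some rejection})>0$ has
\[
\mathrm{FDR}\ge G((1-\eps/2)q)\,P(\text{some rejection})>\alpha P(\text{some rejection}).
\]
Hence its pFDR exceeds $\alpha$ for some values of the scales. The same then holds for every smaller $n$.\qed

\subsection*{\sc Proof of Corollary \ref{cor:t}}
We use two facts from Lemma \ref{lem:basic} below: $Q[\chi]=0$ for $Q\in\cQ$, and $f(x)\le C\min(1,|x|^{-1-\gamma})$. The point mass $\delta_{z_0}$ is in $\cQ$, so $\psi(z_0)=1/z_0\le\Lambda(\infty)$. Under \eqref{eq:tangent}, $Q[\psi]=Q[\psi-\beta\chi]\le1/z_0$ for all $Q\in\cQ$.

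Conversely, suppose $\Lambda(\infty)=1/z_0$, and fix $x\in\R$. We have $\ell_t(z_0)<0$ for $t\ne0$, $\ell_t(z_0)\le C-\gamma|t|$ and $\ell_t(x)\le C_x+|t|$. So for small $\eta>0$ the function $(1-\eta)\ell_t(z_0)+\eta\ell_t(x)$ has a maximizer $t=t_\eta$, and $t_\eta\to0$ as $\eta\to0$. The measure $Q_\eta=(1-\eta)\delta_{e^tz_0}+\eta\delta_{e^tx}$ is in $\cQ$, and therefore
\begin{equation}\label{eq:stat}
(1-\eta)\chi(e^tz_0)+\eta\chi(e^tx)=0 .
\end{equation}

Assume first that $\chi'(z_0)=0$, so that $\psi'(z_0)=-z_0^{-2}$. Choose $x$ with $\chi(x)>0$. Then $\ell_t(x)<0$ for small $t>0$, so $t_\eta\le0$. By \eqref{eq:stat}, $t_\eta\neq0$ and $\eta=o(|t_\eta|)$. Thus $Q_\eta[\psi]=1/z_0+(1+o(1))|t_\eta|/z_0>1/z_0$, a contradiction.

Hence $\chi'(z_0)\ne0$, and \eqref{eq:stat} gives $t_\eta=O(\eta)$ for each $x$. Let $\beta=\psi'(z_0)/\chi'(z_0)$ and $g=\psi-\beta\chi$. Since $g'(z_0)=0$,
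\[
1/z_0\ge Q_\eta[\psi]=Q_\eta[g]=1/z_0+\eta\,(g(x)-1/z_0)+o(\eta).
\]
This yields \eqref{eq:tangent}.\qed

\subsection*{\sc Proof of Theorem \ref{thm:cert}}
(a) Condition on $Y_1$, on which nulls are true, and on all $|Y_{ij}|$. Then $\Pi$ is a fixed nonincreasing function. Let $S=\{c:\Pi(c)\le\alpha N\}$. For a true null, $W(Y_i)$ and $W(\varepsilon Y_i)$ have the same conditional law. So the expected number of true nulls with $W(Y_i)\in S$ is at most $\sup_{c\in S}\Pi(c)\le\alpha N$. If there are any rejections, there are $N$ of them, and all have $W(Y_i)\in S$. Thus $\mathrm{FDR}\le\alpha$.

(b) Apply Proposition \ref{prop:lower} with a small $\eta>0$ in place of $\eps$, and condition on $Y_1$ as before. Choose $c'$ so that $A'=\{W\ge c'\}$ satisfies
\[
(m-1)[(1-p)P_0(A')+pP_u(A')]=(1+\eta)N,
\]
which is possible because of the tie-breaking. By \eqref{eq:i}, $A'\subset A$ for large $n$. As $N\toi$, with probability tending to $1$ we have $W_{(N)}\ge c'$, and so $\Pi(W_{(N)})\le\Pi(c')$. By \eqref{eq:ii} and \eqref{eq:iii},
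\begin{align*}
(1+\eta)N&\ge(m-1)P_0(A')[1-p+pe^{(1-\eta)\Delta-\eta}]-o(N),\\
E\,\Pi(c')&=(m-1)[(1-p)P_0(A')+p\tilde P(A')]\\
&\le(m-1)P_0(A')[1+p(e^{\eta\Delta+\eta}-1)]+o(N).
\end{align*}
The hypothesis implies $\Delta\ge\log(1/\alpha)$ for large $n$. So for small $\eta$ we have $(1-\eta)\Delta-\eta\ge(1-\eps)\Delta$, and
\[
\frac{E\,\Pi(c')}{N}\le(1+\eta)\Big[\frac1{1-p+pe^{(1-\eps)\Delta}}+\frac{e^{\eta\Delta+\eta}-1}{e^{(1-\eta)\Delta-\eta}}\Big]+o(1).
\]
The second fraction in brackets is $O(\eta)$ uniformly in $\Delta\ge0$. Hence the upper limit of the right side is less than $\alpha$ if $\eta$ is small. Finally, $\Pi(c')$ is a sum of independent variables in $[0,1]$, so its variance is $O(N)$. Chebyshev's inequality completes the proof.\qed

\section{Proof of Lemma \ref{lem:Lambda}}

From now on $C$ denotes constants that may depend on $f$ and change from line to line, and $\|\cdot\|$ is the norm of $L^2(F)$. Let $w=1+\sup h-h$. We use two standard inequalities:
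\begin{gather}
Q[g]\le D(Q\|P)+\log P[e^g],\label{eq:dv}\\
Q^n(A)\log(1/P^n(A))\le nD(Q\|P)+\log2 .\label{eq:change}
\end{gather}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $f(x)\le C\min(1,|x|^{-1-\gamma})$, and $F[e^{cw}]<\infty$ for some $c>0$. If $D(Q)<\infty$, then $w$ and $\log|x|$ are $Q$-integrable.
\item[(b)] $(1+|x|)|\psi(x)|\le Cw(x)\le C'(1+|x|)^{C'}$, and for all $x,t,v$,
\begin{equation}\label{eq:lip}
|h(e^tx+v)-h(x)|\le(e^{C(|t|+|v|)}-1)\,w(x).
\end{equation}
\item[(c)] For each $t_0>0$, there is $c>0$ such that $F[\ell_t]\le-c(1+|t|)$ for $|t|\ge t_0$.
\item[(d)] There is $C_0$ such that $Q[\chi]=0$ and $Q[|x\psi|]\le C_0$ for all $Q\in\cQ$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrating the lower bound in condition 2) gives the bound on $f$. So for small $c>0$, $\int f^{1-c}<\infty$ and $F[|x|^c+|x|^{-c}]<\infty$. With \eqref{eq:dv}, this proves (a).

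The upper bound in 2) gives $|(\log w)'(x)|\le C/(1+|x|)$. Hence $w$ grows at most polynomially and $|\log w(e^tx+v)-\log w(x)|\le C(|t|+|v|)$. This proves (b).

The function $F[\ell_t]$ is continuous by \eqref{eq:lip}. It is negative for $t\ne0$ by Jensen's inequality, as $F[e^{\ell_t}]=1$. By (a), it is at most $C-\gamma|t|$. This proves (c).

For (d), differentiate $Q[\ell_t]$ at its maximizer $t=0$, which is allowed by \eqref{eq:lip}. This gives $Q[x\psi]=1$, and $x\psi(x)$ is bounded below.
\end{proof}

The set $\cQ$ need not be weakly closed. In place of a compactness argument, we show that a measure which nearly satisfies \eqref{eq:Q} can be moved into $\cQ$ at no cost in entropy.

\begin{lemma}\label{lem:repair}
Let $Q_k$ be probability measures with $Q_k[w]<\infty$ and $Q_k[\ell_t]\le\eta_k(1+|t|)$ for all $t$, where $\eta_k\to0+$. For large $k$ there are $Q_k'\in\cQ$ with $D(Q_k')\le D(Q_k)$, such that $Q_k'[\zeta]-Q_k[\zeta]\to0$ for every continuous $\zeta$ with compact support.
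\end{lemma}

\begin{proof}
Let $\bar Q_k=(1-\sqrt{\eta_k})Q_k+\sqrt{\eta_k}F$. Given $t_0>0$, Lemma \ref{lem:basic}(c) shows that for large $k$, $\bar Q_k[\ell_t]<0$ whenever $|t|\ge t_0$. Since $\ell_0=0$, the function $\bar Q_k[\ell_t]$ has a maximizer $t_k$, and $t_k\to0$. Let $Q_k'$ be the law of $e^{t_k}X$ for $X\sim\bar Q_k$. Then
\[
Q_k'[\ell_t]=\bar Q_k[\ell_{t+t_k}]-\bar Q_k[\ell_{t_k}]\le0,\qquad
D(Q_k')=D(\bar Q_k)-\bar Q_k[\ell_{t_k}]\le D(Q_k),
\]
where the last step uses the convexity of $D$. Finally, $\zeta(e^{t_k}x)\to\zeta(x)$ uniformly.
\end{proof}

The lemma will be applied to a truncation of $\psi$. For $\delta>0$, fix a continuous $\omega_\delta:\R\to[0,1]$ with compact support that equals $1$ on $[-1/\delta,1/\delta]$. Put
\[
\zeta_\delta(x)=\omega_\delta(x)(1-\delta x)\psi(x).
\]
Then $|\zeta_\delta-\psi|\le2\delta|x\psi|$, so
\begin{equation}\label{eq:zeta}
|Q[\zeta_\delta]-Q[\psi]|\le2C_0\delta,\qquad Q\in\cQ .
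\end{equation}

\subsection*{\sc Proof of Lemma \ref{lem:Lambda}}
By Lemma \ref{lem:basic}, $\psi$ and $\chi$ are in $L^2(F)$ and have mean $0$. Henceforth let $b$ be the minimizer in the definition of $I$, and $\psi_*=\psi-b\chi$. Then $F[\psi_*\chi]=0$ and $I=\|\psi_*\|^2$. If $b=0$, then $\psi_*=\psi\not\equiv0$. If $b\ne0$, then $\psi_*(1/b)=b$. So $I>0$.

The function $\Lambda$ is nondecreasing with $\Lambda(0)=0$. It is bounded by Lemma \ref{lem:basic}(d), and concave because $\cQ$ and $D$ are convex. It remains to examine the two endpoints.

Let $Q\in\cQ$ and $X\sim Q$. Let $Q_\eta$ be the law of $X+\eta U\,\mathrm{sgn}(X)$, where $U$ is independent of $X$ and uniform on $[0,1]$, and $\mathrm{sgn}(0)=1$. Its density is at most $1/\eta$ and $Q_\eta[w]<\infty$, so $D(Q_\eta)<\infty$. By \eqref{eq:lip}, as $\eta\to0$, $Q_\eta[h]\to Q[h]$ and $Q_\eta[\ell_t]\to Q[\ell_t]$ locally uniformly in $t$. By condition 2), $h(x')\le h(x)+C$ whenever $x$ lies between $0$ and $x'$. So for small $\eta$, $Q_\eta[\ell_t]\le C+1$ for all $t$. It follows that $\sup_tQ_\eta[\ell_t]/(1+|t|)\to0$. Lemma \ref{lem:repair} and \eqref{eq:zeta} now give
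\[
\sup_{\rho<\infty}\Lambda(\rho)\ge Q[\zeta_\delta]-2C_0\delta\ge Q[\psi]-4C_0\delta .
\]
Hence $\Lambda$ is continuous at $\infty$.

If $Q\in\cQ$ and $D(Q)\le\rho$, then \eqref{eq:dv} gives $Q[\psi]=Q[\psi_*]\le(\rho+\log F[e^{\lambda\psi_*}])/\lambda$ for $\lambda>0$. Taking $\lambda=\sqrt{2\rho/I}$, we get $\Lambda(\rho)\le(1+o(1))\sqrt{2I\rho}$ as $\rho\to0$.

For the reverse inequality, let $\phi\not\equiv0$ be continuous with compact support and $F[\phi]=F[\phi\chi]=0$. Near $t=0$ we have $F[\phi\ell_t]=O(t^2)$, while by Fatou's lemma $-F[\ell_t]=F[e^{\ell_t}-1-\ell_t]\ge ct^2$ with $c>0$. For all $t$ we have $F[|\ell_t|]\le2-F[\ell_t]$, because $\ell_t^+\le e^{\ell_t}$. Together with Lemma \ref{lem:basic}(c), these bounds give $|F[\phi\ell_t]|\le-C_\phi F[\ell_t]$ for all $t$. So $Q=(1+\lambda\phi)F$ belongs to $\cQ$ for small $\lambda>0$. It has $D(Q)\sim\lambda^2\|\phi\|^2/2$ and $Q[\psi]=\lambda F[\phi\psi_*]$. Hence
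\[
\liminf_{\rho\to0}\Lambda(\rho)/\sqrt{2\rho}\ge F[\phi\psi_*]/\|\phi\| .
\]
Such $\phi$ are dense in the orthogonal complement of $\{1,\chi\}$ in $L^2(F)$, since that complement has finite codimension. Letting $\phi\to\psi_*$ completes the proof.\qed

\section{Proof of Proposition \ref{prop:upper}}

We first record some facts on the least favorable rescaling of the alternative. Let $F_u$ be the law of $e^{-bu}(X_1+u)$, so that $F_u^n$ and $P_u$ agree on cones. Write $dF_u/dF=e^{u\xi}$, that is,
\[
\xi(x)=b+[h(e^{bu}x-u)-h(x)]/u,
\]
and put $K(v)=\log F[e^{v\xi}]$. As $u\to0$, $\xi\to\psi_*$ pointwise, and $|\xi|\le Cw$ by \eqref{eq:lip}. By dominated convergence, $K''(v)\to I$ as $(u,v)\to(0,0)$. Since $K(0)=K(u)=0$, it follows that as $u,\lambda\to0+$,
\begin{equation}\label{eq:K}
K(u+\lambda)\sim I\lambda(u+\lambda)/2,\qquad K'(u+\lambda)\sim I(u/2+\lambda).
\end{equation}

\subsection*{\sc Proof of Proposition \ref{prop:upper}}
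Put $R=P_u[g]/P_0[g]$. By passing to subsequences, we may assume $R\ge1$ and $\rho\to\rho_0\in[0,\infty]$.

Let $\mu$ be the probability measure on $\R^n$ with density $g(x+u)/P_u[g]$ with respect to $F^n$, where $u$ is added to each coordinate. Let $Q$ be the average of its $n$ marginals. As in Csisz\'ar \cite{csiszar}, the convexity and superadditivity of relative entropy give
\[
nD(Q)\le D(\mu\|F^n)\le\log(1/P_u[g])<n\rho .
\]
In particular, $D(Q)<\infty$ and $Q[w]<\infty$. For any $t$, a change of variable gives
\[
P_0[g]=\int g(e^t(x+u))\prod_je^tf(e^t(x_j+u))\,dx
\ge e^{-\kappa|t|}P_u[g]\int\prod_j\frac{e^tf(e^t(x_j+u))}{f(x_j)}\,d\mu .
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
0\le\log R\le n\Gamma(t)+\kappa|t|,\quad\text{where }\ \Gamma(t)=Q[h(x)-h(e^t(x+u))]-t .
\end{equation}
The same $Q$ serves for every $t$. Let $Q_t$ be the law of $e^t(X+u)$ for $X\sim Q$. Then
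\begin{equation}\label{eq:Qt}
D(Q_t)=D(Q)+\Gamma(t),\qquad Q_t[\ell_{t'}]=\Gamma(t)-\Gamma(t+t').
\end{equation}

Suppose $\rho_0=0$, and take $t=-bu$. Then $D(Q_t\|F_u)=D(Q)\le\rho$ and $\Gamma(t)=uQ_t[\xi]$. By \eqref{eq:dv} and \eqref{eq:K} with $\lambda=\sqrt{2\rho/I}$,
\[
Q_t[\xi]\le[\rho+K(u+\lambda)]/\lambda\sim\sqrt{2I\rho}+Iu/2 .
\]
So $n\Gamma(t)\le(1+o(1))\Delta$ by Lemma \ref{lem:Lambda}. Also $\kappa|t|=O(u)=o(\Delta)$, because $n\sqrt\rho\toi$. The claim follows from \eqref{eq:jensen}.

Suppose $\rho_0>0$, so that $\Delta\sim nu\Lambda(\rho_0)$. Fix $\delta>0$ so small that $x\psi(x)>0$ for $|x|\ge1/(2\delta)$, and take $t=-\log(1+\delta u)$. Then
\[
e^t(x+u)-x=u(1-\delta x)/(1+\delta u).
\]
For small $u$, the map $x\mapsto e^t(x+u)$ moves each $x$ with $|x|\ge1/\delta$ toward the origin, but not into $(-1/(2\delta),1/(2\delta))$ or beyond it. For such $x$, the difference $h(x)-h(e^t(x+u))$ is therefore nonpositive. So multiplying the difference by $\omega_\delta(x)$ can only increase it. After this multiplication it equals $u(\zeta_\delta(x)+o(1))$, uniformly in $x$. Hence
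\begin{equation}\label{eq:Gamma}
\Gamma(t)\le u\,(Q[\zeta_\delta]+\delta+o(1))\le C_\delta u .
\end{equation}
By \eqref{eq:jensen}, $\Gamma(t+t')\ge-\kappa|t+t'|/n$ for every $t'$. Thus \eqref{eq:Qt} gives
\[
Q_t[\ell_{t'}]\le C_\delta u+\kappa(|t|+|t'|)/n,\qquad D(Q_t)\le\rho+C_\delta u .
\]
Lemma \ref{lem:repair} provides $Q'\in\cQ$ with $D(Q')\le\rho+C_\delta u$ and $Q'[\zeta_\delta]=Q_t[\zeta_\delta]+o(1)=Q[\zeta_\delta]+o(1)$. By \eqref{eq:zeta} and the continuity of $\Lambda$,
\[
Q[\zeta_\delta]\le\Lambda(\rho_0)+2C_0\delta+o(1).
\]
Inserting this in \eqref{eq:Gamma} and \eqref{eq:jensen} gives $\log R\le nu[\Lambda(\rho_0)+(2C_0+1)\delta+o(1)]$. Let $\delta\to0$.\qed

\section{Proof of Proposition \ref{prop:lower}}

As in classical adaptive estimation \cite{stone,bickel}, one part of the data, here $Y_1$, is used to learn the score. For $y\in\R^n$ with nonzero coordinates, let $\sigma(y)$ be the positive root of
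\[
\sum_j\frac{y_j^2-\sigma^2}{y_j^2+\sigma^2}=0 .
\]
Let $\hat F$ be the empirical distribution of the $Y_{1j}/\sigma(Y_1)$. The statistic $W$ will depend on $Y_1$ only through $\hat F$. We set $W=0$ wherever it is not defined below. For a function $g$ on $\R$, write $\bar g=n^{-1}\sum_jg(y_j)$.

Dividing both $X_1$ and $u$ by a constant changes neither $\Delta$ nor the probabilities of cones. It changes $u$ by a fixed factor, which does not affect any estimate below that involves a tuning constant. So in the analysis we may assume $F[(x^2-1)/(x^2+1)]=0$. The mean of $(e^{2t}X_1^2-1)/(e^{2t}X_1^2+1)$ has a positive derivative in $t$. By Hoeffding's inequality, there is therefore $c_1>0$ with
\begin{equation}\label{eq:sigma}
P_0(|\log\sigma|>x)\le2e^{-c_1nx^2},\qquad0<x\le1 .
\end{equation}
As $(x^2-1)/(x^2+1)$ is Lipschitz, the same argument gives $\log\sigma=O_P(n^{-1/2}+u)$ under $P_u$. Since $f(x)$ and $xf(x)$ are bounded, the distribution functions satisfy, for either value of $\theta_1$,
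\begin{equation}\label{eq:Fhat}
\sup_x|\hat F(x)-F(x)|=O_P(n^{-1/2}+u).
\end{equation}

\subsection{The case $\rho_0>0$}

\paragraph{Construction.}
Let $\tau=n^{-1/2}+u$ and $M=\log\log\log(1/\tau)$. Then $M\toi$, and $e^{CM}=o(\log(1/\tau))$ for every $C$. Let $\hat f$ be the convolution of $\hat F$ with a smooth, compactly supported probability kernel of bandwidth $\tau^{1/3}$. Put $\hat h=\log\hat f$ and $\hat\psi=-\hat h'$.

Let $J=[-e^{2M},e^{2M}]$. By \eqref{eq:Fhat}, integration by parts and condition 1),
\[
\sup_J\,(|\hat f-f|+|\hat f'-f'|)=O_P(\tau^{1/3}e^{CM}).
\]
By Lemma \ref{lem:basic}(b), $\inf_Jf\ge\exp(-e^{CM})=\tau^{o(1)}$. So with probability tending to $1$,
\begin{equation}\label{eq:hhat}
\sup_J\,(|\hat h-h|+|\hat\psi-\psi|)\le\tau^{1/4}.
\end{equation}
Fix any $Y_1$ for which this holds.

To define $W(y)$, first rescale $y$ so that $\prod_j|y_j|=1$. Put
\[
H(t)=t+\frac1n\sum_jh(e^ty_j),
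\]
and define $\hat H$ in the same way from $\hat h$. Call $y$ \emph{regular} if $\max_j|y_j|\le e^M$ and $\hat H(0)\ge-\sqrt M$. For regular $y$, let
\[
S=\Big\{|t|\le M:\ \hat H(t)\ge\max_{[-M,M]}\hat H-\frac1M\Big\},\qquad
W(y)=\min_{t\in S}\frac1n\sum_j\hat\psi(e^ty_j).
\]
Thus $W$ is the least value of the estimated score over all the nearly most likely scales. Take $c=(1-\eps/2)\Lambda(\rho_0)$. Since $c>0$, every $y\in A$ is regular.

\paragraph{Proof of \eqref{eq:ii} and \eqref{eq:iii}.}
We show that both sets are empty for large $n$. Let $y\in A$, $H^*=\max_{[-M,M]}H$ and $Z=\int e^{nH(t)}dt$. On $[-M,M]$ we have $|H'|\le\sup_J|\chi|\le e^{CM}$, so
\[
Z\ge e^{nH^*-1}/(ne^{CM}).
\]
By \eqref{eq:hhat}, $H\le H^*-1/(2M)$ on $[-M,M]\setminus S$, and $H^*\ge-\sqrt M-1$. By Lemma \ref{lem:basic}(a) and the normalization of $y$,
\begin{equation}\label{eq:decay}
H(t)\le C-\gamma|t|\quad\text{for all }t .
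\end{equation}
For $|t|>M$, the right side is at most $H^*-\gamma|t|/2$. Since $e^M\le\log\log n$, these bounds show that $S$ carries a fraction $1-o(1)$ of the integral $Z$, uniformly in $y\in A$.

Uniformly on $J$, we have $h(x\mp u)=h(x)\pm u\psi(x)+O(u^2e^{CM})$, and $ue^{CM}\to0$. Restricting the numerator of \eqref{eq:L} to $S$ and using \eqref{eq:hhat}, we get
\[
\cL(y)\ge(1-o(1))\exp\{nu(W(y)-o(1))\}.
\]
As $W(y)\ge c$ and $\Delta\sim nu\Lambda(\rho_0)$, the set $A_0$ is empty.

The same expansion gives $\log(\tilde f/f)=O(u^2e^{CM})=o(u)$ on $J$. Also, \eqref{eq:decay} remains true with $\tilde f$ in place of $f$, so the part $|t|>M$ of the numerator of $\tilde\cL$ is $o(Z)$. Hence $\tilde\cL\le e^{o(nu)}+o(1)$ on $A$, and the set in \eqref{eq:iii} is empty.

\paragraph{Proof of \eqref{eq:i}.}
By the continuity of $\Lambda$, there is $Q_0\in\cQ$ with $D(Q_0)<\rho_0$ and $Q_0[\psi]>c$. After mixing it with a small multiple of $F$, we may assume $Q_0[\ell_t]<0$ for all $t\ne0$. Let $Q$ be $Q_0$ conditioned on $\{1/r\le|x|\le r\}$. As $r\toi$, we have $D(Q)\to D(Q_0)$, and by Lemma \ref{lem:basic},
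\[
Q[\ell_t]\to Q_0[\ell_t],\qquad Q[\psi(e^tx)]\to Q_0[\psi(e^tx)],
\]
locally uniformly in $t$. Moreover, $Q[\ell_t]\le C-\gamma|t|$ with a constant that depends on $Q_0$ but not on large $r$. So the maximizers of $Q[\ell_t]$ tend to $0$. Fix $r$ so large that $D(Q)<\rho_0$ and $Q[\psi(e^tx)]>c$ at every maximizer $t$ of $Q[\ell_t]$.

Let $y\sim Q^n$. For large $n$, $y$ is regular. Normalizing $y$ translates the variable $t$ by at most $\log r$, and by \eqref{eq:decay}, $S$ stays in a fixed compact set. Before normalization, $H(t)-H(0)=\bar\ell_t$. By the uniform law of large numbers, $\bar\ell_t\to Q[\ell_t]$ and $n^{-1}\sum_j\psi(e^ty_j)\to Q[\psi(e^tx)]$ in probability, locally uniformly in $t$. So, with probability tending to $1$, $S$ lies after translation in any given neighborhood of the set of maximizers of $Q[\ell_t]$. It follows that $Q^n(A)\to1$.

Since $D(Q\|F(\cdot-u))\to D(Q)$, inequality \eqref{eq:change} gives $P_u(A)\ge e^{-n(D(Q)+o(1))}$. As $D(Q)<\rho_0$, \eqref{eq:i} follows.

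\subsection{The case $\rho_0=0$}

Now put $\tau=\sqrt\rho+u$, $B=\log(1/\tau)$ and $a=\sqrt{2I\rho}+Iu/2$. Then $\tau\to0$, $n\tau^2\toi$, $a\asymp\tau$ and $\Delta\sim nua$. Call a sequence of probabilities \emph{negligible} if for every $r>0$ it is eventually less than $e^{-rn\tau^2}$. Since $n\rho+\Delta=O(n\tau^2)$, a negligible probability is $o(e^{-n\rho-\Delta})$.

\paragraph{Construction.}
We estimate $\psi_*$ by a constrained form of the criterion of Cox \cite{cox}. Consider the $C^2$ functions $\phi$ supported in $[-B,B]$ with $|\phi|,|\phi'|,|\phi''|\le B$. Among those that satisfy $|\hat F[x\phi']|<1/B$, choose one that minimizes $\hat F[\phi^2-2\phi']$ to within $1/B$. Taking it from a countable dense subset makes the choice measurable. Define
\[
W(y)=\frac1n\sum_j\phi(y_j/\sigma(y)).
\]

By \eqref{eq:Fhat} and integration by parts, replacing $\hat F$ with $F$ changes the constraint and the criterion by $O_P(B^3\tau)=o_P(1/B)$, uniformly over the class. Also, $F[\phi']=F[\phi\psi]$ and $F[x\phi']=F[\phi\chi]$, so
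\[
F[\phi^2-2\phi']=\|\phi-\psi_*\|^2-I-2bF[x\phi'] .
\]
Any fixed smooth $\phi_0$ with compact support and $F[\phi_0\chi]=0$ is a competitor with probability tending to $1$. So the chosen $\phi$ has $\|\phi-\psi_*\|\le\|\phi_0-\psi_*\|+o_P(1)$. Such $\phi_0$ approximate $\psi_*$ in $L^2(F)$. Hence there are constants $e_n\to0$ such that $\|\phi-\psi_*\|\le e_n$ with probability tending to $1$. Fix any $Y_1$ for which this holds.

\begin{lemma}\label{lem:equiv}
Let $c_0=F[\phi-\xi]$ and $\eta>0$. The event $\cE=\{|W-c_0-\bar\xi|>\eta a\}$ has negligible probability under both $P_0$ and $F_u^n$.
\end{lemma}

\begin{proof}
We work first under $P_0$. With $T=-\log\sigma(y)$, Taylor expansion gives
\[
|W-\bar\phi|\le|T|\,\big|\overline{x\phi'}\big|+B^3T^2 .
\]
We have $|F[x\phi']|=|F[(\phi-\psi_*)\chi]|\le e_n\|\chi\|$ and $|x\phi'|\le B^2$. Put $d_n=e_n\|\chi\|+B^3\tau$, which tends to $0$. By Hoeffding's inequality and \eqref{eq:sigma}, except with negligible probability,
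\[
\big|\overline{x\phi'}\big|\le d_n,\qquad|T|\le\tau\min(B,d_n^{-1/2}).
\]
In that case $|W-\bar\phi|\le\tau\sqrt{d_n}+B^5\tau^2=o(\tau)$.

Next let $g=\phi-\xi$, so that $\|g\|\to0$ and $|g|\le B+Cw$. Fix $r>0$ and let $v=\pm r\tau$. On $\{w\le B\}$ we have $|vg|\le1$ for large $n$, and on $\{w>B\}$ we have $|g|\le Cw$. By Lemma \ref{lem:basic}(a), it follows that $F[g^2e^{|vg|}]\to0$. Hence $\log F[e^{vg}]\le vc_0+o(\tau^2)$, and by Chernoff's inequality,
\[
P_0(|\bar g-c_0|>\eta a/2)\le2\exp\{-nr\tau\eta a/2+o(n\tau^2)\}.
\]
As $r$ is arbitrary, $P_0(\cE)$ is negligible. Finally, the Cauchy--Schwarz inequality gives $F_u^n(\cE)^2\le e^{nK(2u)}P_0(\cE)$, and $K(2u)=O(\tau^2)$ by \eqref{eq:K}.
\end{proof}

Take $\eta=\eps/4$ and $c=c_0+(1-2\eta)a$.

\paragraph{Proof of \eqref{eq:i}.}
Let $\lambda=(1-\eta/2)\sqrt{2\rho/I}$ and $dQ=e^{(u+\lambda)\xi-K(u+\lambda)}dF$. Under $Q$, the variance of $\xi$ is bounded, and by \eqref{eq:K} its mean is at least $(1-\eta/2-o(1))a$. Since $na^2\toi$, we have $Q^n(\bar\xi\ge(1-\eta)a)\to1$. Also,
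\[
D(Q\|F_u)=\lambda K'(u+\lambda)-K(u+\lambda)=\int_0^\lambda vK''(u+v)\,dv\sim(1-\eta/2)^2\rho .
\]
As $A$ is a cone, \eqref{eq:change} gives for large $n$
\[
P_u(A)=F_u^n(A)\ge F_u^n(\bar\xi\ge(1-\eta)a)-F_u^n(\cE)\ge e^{-(1-\eta/2)n\rho}-F_u^n(\cE).
\]
By Lemma \ref{lem:equiv} and $n\rho\toi$, this implies \eqref{eq:i}.

\paragraph{Proof of \eqref{eq:ii}.}
On $A\setminus\cE$ we have $\bar\xi\ge(1-3\eta)a$, so that $dF_u^n/dP_0=e^{nu\bar\xi}\ge e^{(1-\eps)\Delta}$ for large $n$. As $A_0$ is a cone,
\[
e^{(1-\eps)\Delta}[P_0(A_0)-P_0(\cE)]\le F_u^n(A_0)=P_u(A_0)\le e^{(1-\eps)\Delta-\eps}P_0(A_0).
\]
Thus $P_0(A_0)\le P_0(\cE)/(1-e^{-\eps})$, which is negligible.

\paragraph{Proof of \eqref{eq:iii}.}
Let $\xi_1=u^{-1}\log(\tilde f/f)$. Then $|\xi_1|\le Cw$ and $\xi_1\to0$ pointwise. The function $K_1(v)=\log F[e^{v\xi_1}]$ vanishes at $0$ and $u$, and $K_1''(v)\to0$ as $(u,v)\to(0,0)$. So $K_1(u+r\tau)=o(\tau^2)$ for each $r>0$. By Chernoff's inequality, $\cE_1=\{nu\bar\xi_1>\eps\Delta\}$ has negligible probability under $\tilde P$. For the cone $A_1=\{\tilde\cL>e^{\eps\Delta+\eps}\}$,
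\[
\tilde P(A_1)-\tilde P(\cE_1)\le e^{\eps\Delta}P_0(A_1)\le e^{-\eps}\tilde P(A_1).
\]
So $\tilde P(A_1)$ is negligible as well. This completes the proof of Proposition \ref{prop:lower}.\qed

\section*{Appendix}

We verify the examples given in Section 1.2. Let $\varphi$ be the standard normal density.

\paragraph{The normal density.}
For $f=\varphi$, \eqref{eq:Q} is equivalent to $Q[x^2]=1$. Among such $Q$ with mean $\mu$, the normal one has the least $D(Q)$, namely $-\frac12\log(1-\mu^2)$. Since $\psi(x)=x$, this gives $\Lambda(\rho)=\sqrt{1-e^{-2\rho}}$.

\paragraph{A sufficient condition for \eqref{eq:tangent}.}
Let $f$ be symmetric, with $1/\psi$ positive and convex on $(0,\infty)$. Then $1/\psi(x)\ge z_0+c(x-z_0)$ for $x>0$, where $c$ is the slope of $1/\psi$ at $z_0$. By condition 2), $c<1$. Multiplying by $\psi(x)$ gives \eqref{eq:tangent} for $x>0$, with $\beta=-c/(z_0(1-c))$. The inequality extends to $x\le0$ because $\chi$ is even and $\psi$ is odd. For the normal, Student $t_k$ and logistic densities, $1/\psi(x)$ equals $1/x$, $(k/x+x)/(k+1)$ and $\coth(x/2)$, respectively, and all three are convex. In each case $x\psi(x)$ is strictly increasing on $(0,\infty)$, so $z_0$ is unique.

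\paragraph{The loss of the $t$ test is unbounded.}
Let $f(x)=\frac1{3\delta}\varphi(x/\delta)+\frac23\varphi(x)$. As $\delta\to0$, the maximizer of $zf(z)$ tends to $1$. By symmetry, the law of $|X_1|$ is in $\cQ$. Hence $\Lambda(\infty)\ge2\int_0^\infty\psi f=2f(0)\toi$.

\paragraph{Distant scales matter.}
Take $f$ satisfying 1) and 2) that is symmetric, nonincreasing on $(0,\infty)$ and proportional to $\varphi$ on $[-3,3]$, with $\chi$ bounded and $\sup_zzf(z)>f(1)$. A long flat stretch followed by a power tail achieves this. The function
\[
1-\psi(x)+\chi(x)/2=[1+(x-2)\psi(x)]/2
\]
equals $(x-1)^2/2$ on $[-3,3]$ and is at least $1/2$ elsewhere. So under the constraint $Q[\chi]=0$ alone, the maximum of $Q[\psi]$ is $1$, attained at $\delta_1$, and every maximizing sequence converges weakly to $\delta_1$. Each $\ell_t$ is bounded and continuous, and $\ell_t(1)>0$ for some $t$. Therefore no maximizing sequence lies in $\cQ$, and $\Lambda(\infty)<1$.

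\end{document}
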